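\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Complexity of high-index saddle search with an inexact unstable subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete high-index saddle dynamics relies on an approximation of the unstable subspace. The convergence estimate of Luo, Zheng, Cheng and Zhang requires a subspace error $\alpha=O(1/\kappa)$, where $\kappa$ is the condition number, and gives order $\kappa$ steps per digit. Momentum gives order $\sqrt\kappa$ with exact eigenvectors. We study how far these results can be improved when the subspace is supplied once and all later gradients and Hessian--vector products are counted. For $0<\alpha\le1/\sqrt2$, every randomized method needs $\Omega(\kappa^{1/(2-2\alpha^2)})$ evaluations per digit on quadratic energies of polynomially large dimension and unrestricted index. Thus no fixed tolerance preserves the square-root rate. As $\alpha\to0$, we show that the optimal exponent for this class is $\frac12+\alpha^2+o(\alpha^2)$. The matching upper bound comes from coupling logarithmically many copies of the dynamics through random mass matrices. Schemes that only combine reflected gradients have the larger exponent $\frac12+\alpha/\pi+O(\alpha^2)$.
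\end{abstract}

\begin{keywords}
saddle dynamics, saddle point, inexact eigenvectors, lower bound, strong convergence
\end{keywords}

\begin{AMS}
37N30, 65F10, 65Y20, 60B20
\end{AMS}

\section{Introduction}
Saddle points of high index organize the stationary points of an energy $E$ into a solution landscape, and high-index saddle dynamics \cite{YZZ} is a standard way to compute them. Its discrete position update is
\begin{equation}\label{sd}
x^{(n+1)}=x^{(n)}-\beta_n(I-2\hat P_n)\nabla E(x^{(n)}),
\end{equation}
where $\hat P_n$ is the orthogonal projector onto $k$ computed unstable directions. Two quantities govern the iteration near an index-$k$ saddle point. One is the condition number $\kappa$ of the Hessian. The other is the distance $\alpha$ from $\hat P_n$ to the true unstable projector.

Luo, Zheng, Cheng and Zhang \cite{LZCZ} proved local linear convergence of (\ref{sd}) when $1-\alpha>\kappa\alpha(\alpha+5)$, with a factor that is at best $1-2/(\kappa+3)$. Momentum lowers the iteration count to order $\sqrt\kappa$ per digit when the eigenvectors are exact \cite{LZZ}. Du and Shi \cite{DS} showed that, locally, one eigenvector update per step retains the asymptotic rate. Such an update costs $k$ Hessian--vector products. Inexact frames are also analyzed for preconditioned and curvature-scaled variants in \cite{HSZZ,YZZ2}. As for lower bounds, the cost per digit is of order $\sqrt\kappa$ for definite quadratics and of order $\kappa$ for indefinite ones \cite{NY}, also for randomized methods \cite{DEM,Sh}. The bounds for convex--concave problems \cite{ZHZ} are stated in terms of the Hessian blocks and do not constrain the angle to the unstable subspace.

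These lower bounds describe the two extremes in which the unstable subspace is known exactly or not at all. We are not aware of one that covers the range between them. That range matters when $k$ is large, since refining the frame is then expensive. In particular, one could hope that a small fixed $\alpha$ is enough for the square-root rate. We prove the following for quadratic energies, when one projector with error $\alpha$ is given and the target relative error is $\eps$. In the lower bounds $\kappa\ge48$, $\eps\le10^{-4}$, the index is unrestricted, and the dimension $d$ is polynomial in $\kappa$ and $\log(1/\eps)$ for fixed $\alpha$.
\begin{enumerate}
\item[(i)] For $0<\alpha\le1/\sqrt2$, every randomized method needs at least $\frac1{50}\kappa^{1/(2-2\alpha^2)}\log(1/\eps)$ gradient evaluations (Theorem \ref{thm:star}).
\item[(ii)] For small $\alpha$, the exponent in this bound can be raised to $\frac12+(1-o(1))\alpha^2$ (Theorem \ref{thm:tree}).
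\item[(iii)] For small $\alpha$, a randomized method succeeds with $C_\alpha\kappa^{1/2+(1+o(1))\alpha^2}\log(2d\kappa)\log(1/\eps)$ evaluations (Theorem \ref{thm:upper}).
\end{enumerate}
Hence the optimal exponent is $\frac12+\alpha^2+o(\alpha^2)$. No choice of step sizes or momentum in (\ref{sd}) with the given projector attains it.

Section 2 fixes the model and Section 3 collects auxiliary lemmas. The lower bounds are proved in Section 4 and the upper bound in Section 5. Section 6 compares them with schemes built from reflected gradients, and Section 7 lists what remains open.

\section{Preliminaries}
\subsection{Notations and assumptions}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the order on Hermitian matrices, and $\im T=(T-T^*)/(2\ii)$. Scalars stand for multiples of the identity, and identity factors in tensor products are often omitted.

\begin{assumption}\label{asm}
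The energy is $E(x)=\frac12x^\top Hx-b^\top x$ with $H$ symmetric, and $x^*=H^{-1}b$.
\begin{enumerate}
\item[(i)] The eigenvalues of $H$ have absolute values in $[\mu,L]$, where $\mu>0$ and $\kappa=L/\mu$.
\item[(ii)] An orthogonal projector $\hat P$ is given with $\|P-\hat P\|\le\alpha<1$, where $P$ is the spectral projector of $H$ for the negative eigenvalues.
\end{enumerate}
\end{assumption}

Put $R=I-2P=\sgn H$, $J=I-2\hat P$ and $\theta=\arcsin\alpha$. Then (ii) reads $\|R-J\|\le2\alpha$. The direct rotation between two subspaces \cite{DK} provides a real skew-symmetric $\Theta$ with
\begin{equation}\label{rot}
\|\Theta\|\le\theta,\qquad J\Theta=-\Theta J,\qquad e^{\Theta}Re^{-\Theta}=J .
\end{equation}
Consequently $e^\Theta He^{-\Theta}=JA$, where $A\succ0$ commutes with $J$.

\subsection{Methods and their cost}
A method receives $\mu,L,\alpha,\hat P$ and $x^{(0)}$. It evaluates $\nabla E$ at points chosen adaptively, possibly at random, and returns a point $\hat x$. All other computation is free. Let $\cN(\kappa,\alpha,d,\eps)$ be the least $n$ for which some method with at most $n$ evaluations achieves
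\[
\mathbb P\big(\|\hat x-x^*\|\le\eps\|x^{(0)}-x^*\|\big)\ge 2/3
\]
on every instance of Assumption \ref{asm} of dimension at most $d$, whatever its index.

\begin{remark}\rm
Quadratic energies satisfy the local assumptions of \cite{LZCZ} in every neighborhood of $x^*$, and (ii) is the error measure used there. So our lower bounds also apply to that larger class. In the lower bounds we disclose $b$, after which a Hessian--vector product is equivalent to one gradient. They therefore cover methods that refine $\hat P$ by an eigensolver, provided its products are counted.
\end{remark}

\section{Auxiliary lemmas}
The first two lemmas serve the lower bounds and the last two the upper bound.

\begin{lemma}\label{lem:approx}
Let $\phi$ be a finite convex combination of the functions $\phi_a(s)=a/(a+s)$, $a>0$. Suppose that $\phi(s_0)\le2/3$ for some $s_0\in(0,1/5]$. Then for every $n\ge0$ there are $t_0,\dots,t_{n+1}\in[0,1]$ and positive weights $\omega_i$ with sum $1$ such that every real polynomial $q$ of degree at most $n$ satisfies
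\[
\Big(\sum_i\omega_i|\phi(t_i)-q(t_i)|^2\Big)^{1/2}\ge\frac1{20}e^{-5n\sqrt{s_0}}.
\]
\end{lemma}
\begin{proof}
Let $a_*=5s_0\le1$. Since $\phi_a(s_0)>5/6$ for $a>a_*$, the terms with $a\le a_*$ have total weight at least $1/5$.

By Chebyshev's formula \cite{Ach}, the best uniform approximation of $1/(c-x)$ on $[-1,1]$ in degree $n$ has error $(c-\sqrt{c^2-1})^n/(c^2-1)$ for $c>1$. Taking $c=1+2a_*$ shows that the best error for $\phi_{a_*}$ on $[0,1]$ is
\[
\mathcal E=\frac{\exp(-2n\operatorname{arsinh}\sqrt{a_*})}{2+2a_*}\ge\frac14e^{-5n\sqrt{s_0}}.
\]
The error equioscillates at points $t_0<\dots<t_{n+1}$. Its derivative has at most $n$ zeros by Rolle's theorem, so $t_0=0$.

Normalize the divided difference at these points as $\mathcal L(f)=\sum_i(-1)^i\omega_if(t_i)$ with $\omega_i>0$ and $\sum_i\omega_i=1$. Then $\mathcal L(q)=0$ and $|\mathcal L(\phi_{a_*})|=\mathcal E$. Moreover, $\mathcal L(\phi_a)$ is a positive constant times $\prod_{i\ge1}(a+t_i)^{-1}$, which is positive and decreasing in $a$. Hence $\mathcal L(\phi-q)\ge\mathcal E/5$, and the Cauchy--Schwarz inequality gives the claim.
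\end{proof}

The next lemma adapts the Krylov reduction of Chewi et al.\ \cite{Che}, in the form given by Shamir \cite{Sh}, to the presence of $J$.

\begin{lemma}\label{lem:hide}
Let $(H_*,b_*,J_*)$ be an instance of Assumption \ref{asm} of dimension $d_*$ with $J_*b_*=b_*$, and let $x_*=H_*^{-1}b_*$. Let $\mathcal K_n$ be spanned by the images of $b_*$ under all products of $H_*$ and $J_*$ with at most $n$ factors $H_*$. If $\operatorname{dist}(x_*,\mathcal K_n)>2\eps\|x_*\|$, then $\cN(\kappa,\alpha,d,\eps)>n$ for $d\ge4d_*^2(n+1)$.
\end{lemma}
\begin{proof}
Set $m=4d_*(n+1)$, $H_1=H_*\otimes I_m$, $J=J_*\otimes I_m$, $b=b_*\otimes e_1$ and $x^{(0)}=0$. Let $U$ be Haar distributed on the group of orthogonal matrices that commute with $J$ and fix $b$. Then $H=UH_1U^\top$ satisfies Assumption \ref{asm}, and $x^*=U(x_*\otimes e_1)$.

Fix the random seed of a method. Denote its queries by $x^{(1)},\dots,x^{(n)}$ and its output by $x^{(n+1)}$, and put $y_t=U^\top x^{(t)}$. Let $\mathcal S_0=\operatorname{span}\{b\}$, and let $\mathcal S_t$ be the smallest $J$-invariant space containing $\mathcal S_{t-1}$, $y_t$ and $H_1y_t$. After step $t$ we reveal $U|_{\mathcal S_t}$, which determines all replies so far. We claim that $U$ is then conditionally uniform among the group elements with this restriction.

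Assume the claim at step $t$. The point $x^{(t+1)}$ is determined. Write it as a vector of $U\mathcal S_t$ plus $x_++x_-$, where $x_\pm\perp U\mathcal S_t$ and $Jx_\pm=\pm x_\pm$. The directions of $U^\top x_\pm$ are independent and uniform in the two eigenspaces of $J|_{\mathcal S_t^\perp}$; if $x_\pm=0$, draw that direction independently. Adding independent lengths and an independent component in $\mathcal S_t$, we obtain a standard Gaussian vector $g_{t+1}$, independent of the past, with
\[
y_{t+1}\in\mathcal S_t+\operatorname{span}\{g_{t+1},Jg_{t+1}\}.
\]
We reveal first $U^\top x_\pm$ and then $U(I\pm J)H_1y_{t+1}$. Each time $U^{\top}$ or $U$ is evaluated at vectors that are already determined, so the claim holds at step $t+1$.

View $g_1,\dots,g_{n+1}$ as $d_*\times m$ matrices and let $\mathcal W\subset\mathbb R^m$ be the span of their rows. The space $\mathbb R^{d_*}\otimes\mathcal W$ is invariant under $H_1$ and $J$. By induction, $y_{n+1}\in\mathcal K_n\otimes e_1+\mathbb R^{d_*}\otimes\mathcal W$. Projecting onto $\mathbb R^{d_*}\otimes\mathcal W^\perp$ gives
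\[
\|x^{(n+1)}-x^*\|\ge\operatorname{dist}(x_*,\mathcal K_n)\operatorname{dist}(e_1,\mathcal W).
\]
The law of $\mathcal W$ is rotation invariant and $\dim\mathcal W\le m/4$. By Markov's inequality, $\operatorname{dist}(e_1,\mathcal W)\ge1/2$ with probability at least $2/3$. Averaging over the seed, we find a $U$ on which the method succeeds with probability at most $1/3$.
\end{proof}

The exponent in the following lemma is the classical corner exponent of potential theory; see \cite{DTT} for that approach. We give a direct proof for nonnormal matrices, with a generating function of the kind used in fractional convolution quadrature \cite{Lub}.

\begin{lemma}\label{lem:sector}
Let $0\le\varphi\le\pi/2$ and $C_0\ge1$. There is a real polynomial $p$ with $p(0)=1$ and degree at most $C(C_0L/\mu)^{\pi/(2\pi-2\varphi)}$, $C$ absolute, such that $\|p(T)\|\le1/2$ for every matrix $T$ with $\|T\|\le L$, $\|T^{-1}\|\le1/\mu$ and
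\[
\|(T-z)^{-1}\|\le\frac{C_0}{|z|(|\arg z|-\varphi)},\qquad \varphi<|\arg z|\le\pi .
\]
\end{lemma}
\begin{proof}
Let $\gamma=2-2\varphi/\pi$ and $z(u)=-60L(1-u)^\gamma e^{2u}/u$ for $|u|<1$. If $|1-u|\ge1/2$, then $|z(u)|\ge2L$. Otherwise assume by symmetry that $\im u\ge0$, and put $\chi=-\arg(1-u)$. Since $0\le2\im u-\arg u\le\chi$, we have $|\arg(-z)|\le\gamma\chi$. Thus
\[
|\arg z|-\varphi\ge\gamma(\pi/2-\chi)\ge\cos\chi\ge(1-|u|)/|1-u|.
\]
Using $(T-z)^{-1}=T^{-1}(I+z(T-z)^{-1})$ in the second case, we obtain in both cases
\[
\|(T-z(u))^{-1}\|\le\frac{2C_0|1-u|}{\mu(1-|u|)}.
\]
Therefore $F(u)=(1-u)^{-5}(I-T/z(u))^{-1}$ is analytic in the unit disk. As $1/z$ vanishes at $0$, the $n$th Taylor coefficient of $F$ is $\binom{n+4}4p_n(T)$, where $p_n$ is real, $\deg p_n\le n$ and $p_n(0)=1$. On $|u|=1-1/n$, $n\ge2$, we have $\|F(u)\|\le CC_0(L/\mu)n|1-u|^{\gamma-4}$, and the integral of $|1-u|^{\gamma-4}$ is $O(n^{3-\gamma})$. Cauchy's formula gives $\|p_n(T)\|\le CC_0(L/\mu)n^{-\gamma}$, which proves the lemma.
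\end{proof}

Let $\ell_1,\dots,\ell_r$ be the creation operators on the full Fock space over $\mathbb C^r$. They are real in the standard basis and satisfy $\ell_a^*\ell_c=\delta_{ac}I$. The operators $s_a=\ell_a+\ell_a^*$ form a free semicircular family, and $\|s_a\|=2$.

\begin{lemma}[{\cite[Theorem 1.1]{CGH}}]\label{lem:strong}
Let $S=(S_1,\dots,S_r)$ be independent $m\times m$ GOE matrices with off-diagonal variance $1/m$, and let $t\in(0,1]$. For each degree there is $c>0$, depending only on that degree and $r$, such that every noncommutative polynomial $\mathcal P$ of that degree with complex matrix coefficients of size at most $e^{cmt^2}$ satisfies
\[
\mathbb P\big(\|\mathcal P(S)\|\ge(1+t)\|\mathcal P(s)\|\big)\le\frac m{ct}e^{-cmt^2}.
\]
\end{lemma}

\section{Lower bounds for arbitrary methods}
Our examples are built from finite rooted trees. Each node $j$ has a level $\lambda_j\in[\mu,1]$, and the root $o$ has level $\mu$. The edge from $j$ to its parent has weight $w_j$. Let $\Lambda$ be the diagonal matrix of levels, $\mathsf B$ the weighted adjacency matrix, and $\mathsf J$ the diagonal matrix with entries $(-1)^{\mathrm{depth}(j)}$. Define
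\[
\mathsf H(\xi)=\mathsf J(\Lambda+\xi^2)+\xi\mathsf B,\qquad
\phi(s)=\mu\,\big(\mathsf H(\xi)^{-1}\big)_{oo},\qquad s=\xi^2,\quad 0\le\xi\le1.
\]
Since $\mathsf{JB}$ is skew-symmetric, $x^\top\mathsf{JH}(\xi)x\ge\mu\|x\|^2$. So if $\|\mathsf B\|\le1$, the eigenvalues of $\mathsf H(\xi)$ have absolute values in $[\mu,3]$. Throughout this section $\mu=3/\kappa$, $\kappa\ge48$ and $0<\eps\le10^{-4}$.

\begin{theorem}\label{thm:reduce}
Suppose the tree has $r$ nodes, $\|\mathsf B\|\le1$, $\|\sgn\mathsf H(\xi)-\mathsf J\|\le2\alpha$ on $[0,1]$, and $\phi(s_0)\le2/3$ for some $s_0\in(0,1/5]$. Then
\[
\cN(\kappa,\alpha,d,\eps)\ge n_0:=\frac{\log(1/\eps)}{10\sqrt{s_0}}\qquad\text{for }d\ge4r^2(n_0+2)^3 .
\]
\end{theorem}
\begin{proof}
Order the nodes by sign, so that $\Lambda=\operatorname{diag}(\Lambda_+,\Lambda_-)$, and let $B$ be the upper right block of $\mathsf B$. Put
\[
Q=\begin{bmatrix}I+B\Lambda_-^{-1}B^\top&B\Lambda_-^{-1/2}\\ \Lambda_-^{-1/2}B^\top&I\end{bmatrix}\succ0 .
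\]
The matrices $\mathsf H(\xi)$ and $\Lambda+sQ$ have the same Schur complement $\Lambda_++s+sB(\Lambda_-+s)^{-1}B^\top$. Hence $\phi(s)=e_o^\top(I+s\Lambda^{-1/2}Q\Lambda^{-1/2})^{-1}e_o$, which has the form required by Lemma \ref{lem:approx}. Take $t_i,\omega_i$ from that lemma with $n=\lfloor n_0\rfloor$, and set
\[
H_*=\bigoplus_i\mathsf H(\sqrt{t_i}),\qquad J_*=\bigoplus_i\mathsf J,\qquad b_*=\bigoplus_i\sqrt{\omega_i}\,e_o .
\]
The root components of $x_*$ are $\sqrt{\omega_i}\phi(t_i)/\mu$, and $\|x_*\|\le1/\mu$. Because $\mathsf H(-\xi)=\mathsf{JH}(\xi)\mathsf J$, the root components of a vector in $\mathcal K_n$ are $\sqrt{\omega_i}q(t_i)$ for one polynomial $q$ of degree at most $n$. Thus $\operatorname{dist}(x_*,\mathcal K_n)\ge\frac1{20}\sqrt\eps\|x_*\|>2\eps\|x_*\|$, and Lemma \ref{lem:hide} applies.
\end{proof}

The task is now to make $s_0$ much smaller than $\mu$ while keeping the angle small. We spread the levels over all scales between $\mu$ and $1$. Every scale then contributes to the decay of $\phi$, but at a given $\xi$ only a few contribute to the angle.

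\subsection{The case of a star}
The first example is a discrete Friedrichs model, in which one level is coupled to a power-law family of others.

\begin{theorem}\label{thm:star}
Let $0<\alpha\le1/\sqrt2$, $\kappa\ge48$, $\eps\le10^{-4}$ and $d\ge C\kappa^5\log^3(1/\eps)$, where $C$ is an absolute constant. Then
\[
\cN(\kappa,\alpha,d,\eps)\ge\frac1{50}\,\kappa^{\frac1{2(1-\alpha^2)}}\log\frac1\eps .
\]
\end{theorem}
\begin{proof}
Let $p=\alpha^2/(1-\alpha^2)\le1$. By Stieltjes inversion,
\[
M_0(t):=\Big(\frac{1+t}{\mu+t}\Big)^p=1+\int_{[\mu,1]}\frac{d\varsigma(\lambda)}{\lambda+t}.
\]
Here $\varsigma$ has mass $p(1-\mu)$. Its density is $\frac{\sin\pi p}\pi(\frac{1-\lambda}{\lambda-\mu})^p$ for $p<1$, and it is an atom at $\mu$ for $p=1$. Move all mass upward to the nearest point $\lambda_j=\min\{1,\mu(1+\sqrt\mu)^j\}$, and call the resulting masses $w_j^2$. Attach these $O(\sqrt\kappa\log\kappa)$ nodes to the root. Then $\|\mathsf B\|^2=p(1-\mu)\le1$.

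The function $M(t)=1+\sum_jw_j^2/(\lambda_j+t)$ satisfies $M\ge M_0/(1+\sqrt\mu)$ and $-M'\le-M_0'$. Since $(\mu+t)(1+t)\ge(1+\sqrt\mu)^2t$,
\[
-tM'(t)\le\frac{p(1-\mu)t}{(\mu+t)(1+t)}M_0(t)\le pM(t),\qquad t>0 .
\]
By continuity in $\xi$, the matrix $\mathsf H(\xi)$ has exactly one positive eigenvalue $\tau$. Its eigenvector has root entry $1$ and other entries $\xi w_j/(\lambda_j+s+\tau)$, and $\tau=\mu+sM(s+\tau)$. The squared tangent of its angle with $e_o$ is
\[
-sM'(s+\tau)\le p\,\frac{sM(s+\tau)}{s+\tau}\le p .
\]
The sine of this angle is at most $\alpha$, so $\|\sgn\mathsf H(\xi)-\mathsf J\|\le2\alpha$.

Finally, $\phi(s)=\mu/(\mu+sM(s))$. For $s_0=2\mu^{1+p}\le1/8$ we have $s_0M(s_0)\ge\frac45s_0(3\mu)^{-p}>\mu/2$, so $\phi(s_0)\le2/3$. Theorem \ref{thm:reduce} gives the result, since $(1+p)/2=1/(2-2\alpha^2)$.
\end{proof}

In particular, a dimension-free bound $O(\sqrt\kappa\log(1/\eps))$ is possible only if $\alpha=O((\log\kappa)^{-1/2})$. At $\alpha=1/\sqrt2$ the cost is already of order $\kappa$, as it is without any projector.

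\subsection{The case of a multiscale tree}
For small $\alpha$ the star gives the exponent $\frac12+\frac12\alpha^2+O(\alpha^4)$. We double the second term by treating every leaf as the root of a star of its own.

Let $p>0$ be small and $\Gamma=\{e^{-jp}:j=0,1,\dots\}$. Starting from the root, give each node of level $\lambda$ one child of level $\lambda'$ for every $\lambda'\in\Gamma$ with $\lambda'\ge\lambda/p$. A child of level $\lambda$ has weight $w_\lambda$, where $w_\lambda^2=p^2\lambda^{1-p}$. A node is determined by a subset of $\Gamma\cap[\mu,1]$, so there are at most $2\mu^{-1/p}$ nodes.

In this subsection constants are absolute, and $o(1)$ refers to $p\to0$ uniformly in all other variables. Redefine $M(t)=\min\{t,1\}^{-p}$. Summing geometric series over $\Gamma$ gives, for $t>0$,
\begin{equation}\label{sums}
1+\sum_{\lambda\ge t}\frac{w_\lambda^2}\lambda=(1+O(p^2))M(t),\qquad
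\frac1t\sum_{\lambda<t}w_\lambda^2+t\sum_{\lambda\ge t}\frac{w_\lambda^2}{\lambda^2}\le CpM(t).
\end{equation}
In particular $\|\mathsf B\|\le2(\sum_\lambda w_\lambda^2)^{1/2}\le1$ for small $p$.

For $y\in\mathbb R$, define from the leaves toward the root
\[
a_\lambda=\lambda+\ii y+sm_\lambda,\qquad m_\lambda=1+\sum_{\lambda'\in\Gamma,\ \lambda'\ge\lambda/p}w_{\lambda'}^2/\overline{a_{\lambda'}} .
\]
These numbers have positive real parts. Gaussian elimination in the same order gives
\begin{equation}\label{ldl}
\mathsf H(\xi)+\ii y=(I+\mathsf N^\top)\mathsf D(I+\mathsf N).
\end{equation}
Here $\mathsf D$ is diagonal, with $\mathsf D_j=a_{\lambda_j}$ at even depth and $\mathsf D_j=-\overline{a_{\lambda_j}}$ at odd depth. The only nonzero entries of $\mathsf N$ are $\mathsf N_{ji}=\xi w_{\lambda_j}/\mathsf D_j$, where $i$ is the parent of $j$.

\begin{lemma}\label{lem:pivot}
Write $s=\tau^{1+p}$ with $\tau\in(0,1]$. Then $a_\lambda=(1+o(1))(\lambda+\tau+\ii y)$ for every level $\lambda$ and every $y$.
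\end{lemma}
\begin{proof}
Let $t_y=\max\{\tau,|y|\}$. We show by downward induction on $\lambda$ that
\begin{equation}\label{mind}
m_\lambda=\big(1+O(p\log(1/p))\big)M(\max\{\lambda,t_y\}).
\end{equation}
For the children we use only that the relative error is at most $1/4$, so the constant does not accumulate.

For a child level $\lambda'$, the number $sM(\max\{\lambda',t_y\})$ is at most $\tau$, with equality if $\lambda',|y|\le\tau$. Hence $|a_{\lambda'}|\ge\frac34\max\{\lambda',t_y\}$ and $|a_{\lambda'}-\lambda'|\le3t_y$. It follows that $|1/a_{\lambda'}-1/\lambda'|\le4t_y/\lambda'^2$ for $\lambda'\ge t_y$, and $|1/a_{\lambda'}|\le2/t_y$ otherwise. By (\ref{sums}), $m_\lambda=(1+O(p))M(\max\{\lambda/p,t_y\})$. Replacing $\lambda/p$ by $\lambda$ changes $M$ by a factor of at most $p^{-p}$, which proves (\ref{mind}).

For $t=\max\{\lambda,t_y\}$ we also have $0\le\tau-sM(t)\le p\tau\log(t/\tau)\le pt$. Together with (\ref{mind}) this proves the lemma.
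\end{proof}

\begin{theorem}\label{thm:angle}
For this tree, $\|\sgn\mathsf H(\xi)-\mathsf J\|^2\le(2+o(1))p$ on $[0,1]$.
\end{theorem}
\begin{proof}
Let $\xi>0$. Split $\sgn\mathsf H(\xi)=R_e+R_o$ into the parts that commute and anticommute with $\mathsf J$. We use (\ref{ldl}) and
\[
\sgn\mathsf H=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}(\mathsf H+\ii y)^{-1}dy .
\]
Each row of $\mathsf N$ has at most one nonzero entry, so its norm is its largest column norm. Lemma \ref{lem:pivot} and (\ref{sums}) give $\|\mathsf N\|^2\le Cp\tau/t_y$ and $\|\mathsf D^{-1}\|\le2/t_y$. Since $\mathsf N$ anticommutes with $\mathsf J$, only the odd terms of the Neumann series contribute to $R_o$. Those of order at least three contribute $O(\int(p\tau/t_y)^{3/2}t_y^{-1}dy)=O(p^{3/2})$. Hence
\[
R_o=K+K^\top+O(p^{3/2}),\qquad K=-\frac1\pi\int_{\mathbb R}\mathsf N\mathsf D^{-1}dy .
\]
For $u,v\ge\tau$ we have
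\[
\frac1\pi\int_{\mathbb R}\frac{dy}{(u-\ii y)(v+\ii y)}=\frac2{u+v},\qquad
\int_{\mathbb R}\frac{dy}{|u-\ii y||v+\ii y|}\le Cu^{-3/4}\tau^{-1/4}.
\]
Apply these with $u=\lambda_j+\tau$ and $v=\lambda_i+\tau$, where $i$ is the parent of $j$. With $x_j=\lambda_j/\tau$, Lemma \ref{lem:pivot} yields
\[
|K_{ji}|\le p\,x_j^{(1-p)/2}\Big(\frac2{x_j+2}+\frac{o(1)}{(1+x_j)^{3/4}}\Big).
\]
Within a column the numbers $\log x_j$ lie on a grid of mesh $p$. The square of the right side is at most $Cp^2e^{-|\log x_j|/2}$. By Riemann summation, every squared column norm is at most
\[
(1+o(1))\,p\int_0^\infty\frac{4\,dx}{(x+2)^2}=(2+o(1))p,
\]
and the rows with $x_j\notin(p^{1/2},p^{-1/2})$ contribute $o(p)$ to it.

Set those rows to zero and call the result $K'$, so that $\|K-K'\|=o(\sqrt p)$. If $x_j$ lies in this interval, then the value at each child of $j$ lies outside it. The graph of $K'$ is thus a disjoint union of stars, and $\|K'+K'^\top\|=\|K'\|$. We conclude that $\|R_o\|^2\le(2+o(1))p$.

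Now $(\mathsf JR_e)^2=I-R_o^2$. The symmetric matrix $\mathsf JR_e$ is continuous in $\xi$ and equals $I$ at $\xi=0$, so $\mathsf JR_e\succeq1-(1+o(1))p$. The identity $(\sgn\mathsf H-\mathsf J)^2=2-2\mathsf JR_e$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:tree}
For every $\eta\in(0,1/2)$ there is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, $\kappa\ge48$, $\eps\le10^{-4}$ and $d\ge\kappa^{3/\alpha^2}\log^3(1/\eps)$,
\[
\cN(\kappa,\alpha,d,\eps)\ge\frac1{30}\,\kappa^{\frac12+(1-\eta)\alpha^2}\log\frac1\eps .
\]
\end{theorem}
\begin{proof}
Take $p=2(1-\eta)\alpha^2$. For small $\alpha$, Theorem \ref{thm:angle} gives $\|\sgn\mathsf H(\xi)-\mathsf J\|\le2\alpha$. At $s_0=\mu^{1+p}$ and $y=0$, Lemma \ref{lem:pivot} gives $\phi(s_0)=\mu/a_\mu=\frac12+o(1)$. Apply Theorem \ref{thm:reduce} with $r\le2\kappa^{1/\alpha^2}$.
\end{proof}

\section{A matching upper bound for small errors}
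The following observation motivates the method. In the matrix $JH$, a stable and an unstable mode of equal curvature can split into a complex pair with arguments $\pm2\theta$. We run many copies of the problem and give the stable and unstable components different random mass matrices. The interaction is then spread over many pairs of modes. We will prove that the arguments drop to at most $(2\pi+o(1))\theta^2$.

\subsection{Saddle dynamics with random masses}
Let $\varrho(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$ be the semicircle density. The deterministic part of the masses comes from the next lemma.

\begin{lemma}\label{lem:weights}
Let $0<\eta\le1$ and $0<\delta\le\eta/10$. There are $r\in\mathbb N$, positive numbers $z_i,f_i$ $(1\le i\le r)$ and a symmetric orthogonal $W\in\mathbb R^{r\times r}$ such that, for all $i$ and all $t>0$,
\begin{equation}\label{weights}
\sum_j\Big(1+\frac{f_j}{f_i}\Big)W_{ij}^2\,\frac{(z_i+z_j)^2}{z_iz_j}\,\frac1\delta\varrho\Big(\frac{t-z_j}{\delta z_j}\Big)\le2(1+\eta).
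\end{equation}
\end{lemma}
\begin{proof}
Let $\chi(t)=1/(4\cosh^2(t/2))$, which has integral $1$, and let $f(u)=e^{\lambda u^2}$ with $\lambda>0$. For $|u|\le u_*$,
\[
\int_{-u_*}^{u_*}\frac{\chi(u-v)f(u)}{f(u)+f(v)}\,dv\ge\frac12\int_{\mathbb R}\chi(t)e^{-\lambda t^2}dt-\frac1{4\lambda u_*}.
\]
Indeed, the values of $f(u)/(f(u)+f(v))$ at $v=u\pm t$ add up to at least $e^{-\lambda t^2}$, and for $|v|>u_*$ this ratio is at most $e^{-2\lambda u_*(|v|-u_*)}$. Choose $\lambda$ small and then $u_*$ large, so that the right side exceeds $1/(2+\eta)$.

For $u,v\in\Delta\mathbb Z\cap[-u_*,u_*]$, put $n_{uv}=\chi(u-v)/(f(u)+f(v))$ and $n_u=\sum_vn_{uv}$. For small $\Delta$, Riemann summation gives
\begin{equation}\label{disc}
\Big(1+\frac{f(v)}{f(u)}\Big)\frac{n_{uv}}{n_u\chi(u-v)}<(2+\eta)\Delta,\qquad
\sup_{t>0}\sum_{v\in\Delta\mathbb Z}\frac\Delta\delta\varrho\Big(\frac{te^{-v}-1}\delta\Big)\le\frac{2+2\eta}{2+\eta}.
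\end{equation}
For the second inequality, note that the sum tends uniformly to $\int\varrho(x)(1+\delta x)^{-1}dx\le(1-2\delta)^{-1}$. The first is strict and invariant under scaling of $(n_{uv})$. So we may perturb and rescale to make all $n_{uv}=n_{vu}$ positive even integers.

Let $\mathbb R^r=\bigoplus_u\mathbb R^{n_u}$, with $z_i=e^u$ and $f_i=f(u)$ on block $u$. This block has an orthonormal basis made of the pairs
\[
\sqrt{2/n_u}\,\big(\cos\tfrac{(2l-1)\pi i}{n_u}\big)_i,\qquad \sqrt{2/n_u}\,\big(\sin\tfrac{(2l-1)\pi i}{n_u}\big)_i,\qquad 1\le l\le n_u/2 .
\]
Assign $n_{uv}/2$ pairs to each $v$, and call their span $V_{uv}$. Every coordinate vector of block $u$ has squared projection $n_{uv}/n_u$ on $V_{uv}$. Let $W$ be an orthogonal involution that exchanges $V_{uv}$ and $V_{vu}$ for all $u,v$. For $i$ in block $u$, the sum of $W_{ij}^2$ over block $v$ is then $n_{uv}/n_u$. Since $(z_i+z_j)^2/(z_iz_j)=1/\chi(u-v)$, (\ref{disc}) implies (\ref{weights}).
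\end{proof}

For a label $a=(\sigma,i)\in\{\pm1\}\times\{1,\dots,r\}$, put $\sigma_a=\sigma$, $z_a=z_i$, $f_a=f_i$ and $\beta_a=\delta z_i$. On $\mathbb R^d\otimes\mathbb R^r$ define
\[
\Pi_{(1,i)}=(I-\hat P)\otimes e_ie_i^\top,\qquad \Pi_{(-1,i)}=\hat P\otimes We_ie_i^\top W .
\]
These projectors are mutually orthogonal, sum to $I$, and commute with $J$ and $A$. For a family $S=(S_a)$ of self-adjoint operators, let
\[
Z(S)=\sum_a\sigma_az_a\Pi_a\otimes(I+\delta S_a).
\]
Algorithm \ref{alg} uses $Z^{-1}$ in place of the reflection in (\ref{sd}). The gradient and $H$ act separately on each of the $rm$ copies.

\begin{algorithm}[h]
\caption{Saddle dynamics with random masses}\label{alg}
\begin{algorithmic}
\State {\bf Input:} $x^{(0)}$, $\hat P$, integers $m,T$, and a polynomial $p(t)=1-tq(t)$.
\State Draw independent $m\times m$ GOE matrices $S_a$. Set $Z=Z(S)$ and $\mathbf x^{(0)}=x^{(0)}\otimes\mathbf 1_{rm}$.
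\For{$n=0,\dots,T-1$}
\State $\mathbf x^{(n+1)}=\mathbf x^{(n)}-q(Z^{-1}H)Z^{-1}\nabla E(\mathbf x^{(n)})$.
\EndFor
\State {\bf Return:} the mean of the $rm$ copies in $\mathbf x^{(T)}$.
\end{algorithmic}
\end{algorithm}

\subsection{The case of infinitely many copies}
We first replace $S$ by a free semicircular family $s=(s_a)$. The proof uses the matrix Dyson equation and its realization on Fock space, which are standard in free probability \cite{HT,Leh}. The masses have both signs, so the usual existence argument through positivity of the imaginary part does not apply directly.

\begin{theorem}\label{thm:free}
Let $0<\eta\le1/8$. One can choose $\delta$, the data of Lemma \ref{lem:weights} and $\theta_0>0$, depending only on $\eta$, so that the following holds for $0<\theta\le\theta_0$. If $H$ is any invertible symmetric matrix with $\|P-\hat P\|\le\sin\theta$, and
\[
\tau_0:=2\pi\theta^2\frac{1+\eta}{1-4\eta}\le\tau\le\sqrt\theta,
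\]
then $\|(H-(1-\ii\tau)Z(s))^{-1}\|\le C_\eta\tau^{-3}$.
\end{theorem}
\begin{proof}
Put $\zeta=1-\ii\tau$ and $h=\tau/\delta\ge\theta^2$. We choose $\delta$, then a radius $\rho$, and then $\theta_0$, each sufficiently small. The constants in $O(\delta)$ are absolute. The symbol $o(1)$ refers to $\rho+\theta\to0$ with $\eta,\delta$ and the data of Lemma \ref{lem:weights} fixed, and other constants may depend on these data. All estimates are in operator norm and are uniform in $d$, $H$ and $\tau$. We write $G_{ca}$ for the block $\Pi_cG\Pi_a$ and $A_a$ for the restriction of $A$ to the range of $\Pi_a$. The sum $\sum'_c$ runs over the labels with $\sigma_c=-\sigma_a$.

{\it Step 1: the fixed point problem.} Let $g(t)=\int\varrho(x)(t-x)^{-1}dx$ for $\im t>0$. This function extends continuously to $\mathbb R\cup\{\infty\}$. It satisfies $g+1/g=t$ and $|g|\le1$, and $-\im g=\pi\varrho$ on $\mathbb R$. Define
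\[
T_a^0=(A_a-z_a)/\beta_a,\qquad \gamma_a^0=g(T_a^0)=(T_a^0-\gamma_a^0)^{-1},\qquad y_a^0=\pi\varrho(T_a^0).
\]
Let $\mathcal B$ be the compact convex set of families $\gamma=(\gamma_a)$ of complex symmetric matrices with $\|\gamma_a-\gamma_a^0\|\le\rho$. For $\gamma\in\mathcal B$ put
\begin{gather*}
y_a=-\im\gamma_a,\qquad q_a=y_a+(1-\eta)h,\qquad
\Omega=\bigoplus_a\sigma_a\big(z_a+\beta_a\gamma_a-\ii(1-\eta)h\beta_a\big),\\
G=(H-\Omega)^{-1},\qquad u_a=\sigma_a\beta_aG_{aa},\qquad \psi_a=\zeta^2u_a-\ii\eta h .
\end{gather*}
We seek $\gamma\in\mathcal B$ with $\psi_a=\gamma_a$ for all $a$.

The matrix $G_0=(JA-\Omega)^{-1}$ is block diagonal with blocks $\sigma_a\beta_a^{-1}(\gamma_a^0+o(1))$. By (\ref{rot}), $G$ exists and
\[
G=e^{-\Theta}(JA-e^\Theta\Omega e^{-\Theta})^{-1}e^\Theta=G_0+[G_0,\Theta]+G_0[\Theta,\Omega]G_0+O(\theta^2).
\]
Since $\Theta$ only connects labels of opposite sign, $G_{ca}=O(\theta^2)$ for distinct labels of equal sign, and
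\begin{equation}\label{diag}
u_a=\gamma_a^0+o(1),\qquad \psi_a=(T_a^0-\gamma_a)^{-1}+O(h).
\end{equation}
For labels of opposite sign the expansion gives
\begin{equation}\label{off}
\begin{aligned}
-\sigma_a\beta_a\beta_cG_{ca}={}&(z_a+z_c)\gamma_c^0\Theta_{ca}\gamma_a^0+\beta_a\gamma_c^0\Theta_{ca}\big(1+(\gamma_a^0)^2\big)\\
&+\beta_c\big(1+(\gamma_c^0)^2\big)\Theta_{ca}\gamma_a^0+o(\theta).
\end{aligned}
\end{equation}

{\it Step 2: the interaction between opposite signs.} Identify the range of each $\Pi_a$ with an eigenspace of $J$. For $a=(\sigma,i)$ and $c=(-\sigma,j)$ we then have $\Theta_{ca}=W_{ij}\Theta$, and $A_c$ does not depend on $j$. If $v_c=(z_a+z_c)W_{ij}F_c(A_c)v$ with functions $|F_c|\le1$, then (\ref{weights}) and the spectral theorem give
\[
{\sum_c}'\,\frac{1+f_c/f_a}{\beta_a\beta_c}\big\|(y_c^0)^{1/2}v_c\big\|^2\le\frac{2\pi(1+\eta)}\delta\|v\|^2 .
\]
Applied to a unit vector $x$, the three main terms of (\ref{off}) have this form, with $\|v\|$ at most $\theta\|\gamma_a^0x\|$, $2\delta\theta$ and $2\delta\theta$. Set $Q_{ca}=\beta_a\beta_cG_{ca}^*q_cG_{ca}$. Since $q_c=y_c^0+o(1)$ and $\tau\ge\tau_0$, the triangle inequality yields
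\begin{equation}\label{loss}
{\sum_c}'\Big(1+\frac{f_c}{f_a}\Big)Q_{ca}\preceq h\big[(1-4\eta)u_a^*u_a+O(\delta)+o(1)\big].
\end{equation}
Also $Q_{ca}\succeq-o(h)$ for opposite signs, $Q_{ca}=o(h)$ for distinct labels of equal sign, and $Q_{aa}=u_a^*q_au_a$.

The identity $\im G=G^*(\im\Omega)G$ gives $-\im u_a=\sum_c\sigma_a\sigma_cQ_{ca}$. Combining this with (\ref{loss}) and $\zeta^2=1+O(\delta)h$, we obtain
\begin{equation}\label{key}
-\im\psi_a\succeq u_a^*(y_a+3\eta h)u_a+{\sum_c}'\,\frac{f_c}{f_a}Q_{ca}+\big(\eta-O(\delta)-o(1)\big)h .
\end{equation}

{\it Step 3: existence of a fixed point.} For a unit vector $x$ we have $2|x^*y_au_ax|\le\frac12+3\|u_ax\|^2$, because $\|y_a\|\le1+\rho$. Hence
\[
\psi_a^*y_a\psi_a\preceq u_a^*(y_a+3\eta h)u_a+\big(\eta/2+O(\delta)+o(1)\big)h .
\]
With (\ref{key}) this gives $-\im\psi_a-\psi_a^*y_a\psi_a\succ0$. So $\psi_a$ is invertible. The matrix $T_a=\psi_a^{-1}+\gamma_a$ has $\im T_a\succ0$, since $\psi_a^*(\im T_a)\psi_a$ equals the last difference. Thus $\Phi(\gamma)=(g(T_a))_a$ is a continuous map on $\mathcal B$ with complex symmetric values.

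Now fix $\rho$ and let $\theta\to0$. We have
\begin{multline*}
(T_a+\ii)^{-1}-(T_a^0+\ii)^{-1}\\
=(T_a+\ii)^{-1}(T_a-\gamma_a)\big[\psi_a-(T_a^0-\gamma_a)^{-1}\big](T_a^0-\gamma_a)(T_a^0+\ii)^{-1}.
\end{multline*}
The factors on either side of the bracket have norm at most $4$, so this is $O(h)$ by (\ref{diag}). The Cayley transforms of $T_a$ and $T_a^0$ are therefore contractions at distance $O(h)$. As a function of the Cayley variable, $g$ is a uniform limit of polynomials on the closed disk. By von Neumann's inequality, $\|g(T_a)-\gamma_a^0\|\to0$ uniformly. Hence $\Phi(\mathcal B)\subset\mathcal B$ for small $\theta$, and Brouwer's theorem gives a fixed point. At that point $\gamma_a+\gamma_a^{-1}=T_a$, so $\gamma_a=\psi_a$. Also $y_a=-\im g(T_a)\succeq0$.

{\it Step 4: inversion.} Put $B_a=-\zeta\sigma_a\beta_a\Pi_a$ and $N=\sum_aGB_a\otimes\ell_a$. The equations $\gamma_a=\psi_a$ say that
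\[
G^{-1}+\sum_aB_aGB_a=H-\zeta\sum_a\sigma_az_a\Pi_a .
\]
Using $\ell_a^*\ell_c=\delta_{ac}I$ and $G^\top=G$, we get
\begin{equation}\label{factor}
H-\zeta Z(s)=(I+N^\top)(G^{-1}\otimes I)(I+N).
\end{equation}
At the fixed point the left side of (\ref{key}) is $y_a$. Add $(1-\eta)h$ to both sides. Since $\|u_a\|\le1+o(1)$ and $|\zeta|^2=1+o(h)$,
\[
q_a-|\zeta|^2\sum_c\frac{f_c}{f_a}Q_{ca}\succeq\big(4\eta-O(\delta)-o(1)\big)h\succeq\eta h .
\]
Let $Y=\bigoplus_af_a\beta_aq_a$, so that $c_\eta h\preceq Y\preceq C_\eta$. The operator $N^*YN=\sum_aB_a^*G^*YGB_a$ is block diagonal with blocks $|\zeta|^2\beta_a\sum_cf_cQ_{ca}$. Hence $N^*YN\preceq(1-c_\eta h)Y$, and $\|N^n\|^2\le C_\eta h^{-1}(1-c_\eta h)^n$. It follows that $I+N$ and its transpose have inverses of norm at most $C_\eta h^{-3/2}$. Since $\|G\|\le C_\eta$, the theorem follows from (\ref{factor}).
\end{proof}

\subsection{The case of finitely many copies}
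\begin{theorem}\label{thm:upper}
For every $\eta'>0$ there is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, all $\kappa\ge1$, all $d$ and $\eps\le1/2$,
\[
\cN(\kappa,\alpha,d,\eps)\le C_{\alpha,\eta'}\,\kappa^{\frac12+(1+\eta')\alpha^2}\log(2d\kappa)\log\frac1\eps .
\]
The bound is attained by Algorithm \ref{alg}.
\end{theorem}
\begin{proof}
Choose $\eta\le1/8$ with $(1+\eta)/(1-4\eta)<1+\eta'$, and take the data of Theorem \ref{thm:free}. Constants below may depend on $\eta$ and $\alpha$. By Lemma \ref{lem:strong}, for large $m$ all $\|S_a\|\le3$ with probability at least $0.9$. On this event $K^{-1}\preceq JZ\preceq K$, where $K$ depends only on $\eta$. Let $\varphi=\arctan\tau_0$. We claim that for $m=\lceil C\log(2d\kappa)\rceil$, with probability at least $0.8$,
\begin{equation}\label{res}
\|(H-wZ)^{-1}\|\le C/|w|\qquad\text{whenever }|\arg w|\ge\varphi .
\end{equation}

For $|w|\le\mu/(2K)$ or $|w|\ge2KL$, this follows from a Neumann series. For $|\arg w|\ge\arctan\sqrt\theta$, write
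\[
e^\Theta(H-wZ)e^{-\Theta}=J(A-wJZ)-w(e^\Theta Ze^{-\Theta}-Z).
\]
The numerical range of $A-wJZ$ has distance at least $|w|\sqrt\theta/(2K)$ from $0$. The last term has norm at most $2K\theta|w|$. So (\ref{res}) holds in this range when $\theta$ is small.

Up to complex conjugation, the remaining points are $w=t(1-\ii\tau)$ with $t>0$ and $\tau_0\le\tau\le\sqrt\theta$. Fix one, and set
\[
X(S)=(H/t+\ii)^{-1}\big(H/t-(1-\ii\tau)Z(S)\big).
\]
Then $\|X(s)\|\le C$. Theorem \ref{thm:free}, applied to $H/t$, shows that
\[
X(s)^{-1}=I+\big(H/t-(1-\ii\tau)Z(s)\big)^{-1}\big(\ii+(1-\ii\tau)Z(s)\big)
\]
is bounded too. Hence $c_1\preceq X(s)^*X(s)\preceq c_2/2$, with $c_1,c_2>0$ independent of $w$, $H$ and $d$. Apply Lemma \ref{lem:strong} to $c_2-X^*X$, whose coefficients have size $dr$, with relative deviation $c_1/(2c_2)$. With probability at least $1-Cme^{-cm}$ we get $X(S)^*X(S)\succeq c_1/2$, and hence (\ref{res}) at $w$. After doubling $C$, the estimate extends to a disk of radius $c|w|$ around $w$. The remaining region is covered by $O(\log2\kappa)$ such disks, so a union bound proves the claim.

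The matrix $Z^{-1}H$ has norm at most $KL$, its inverse has norm at most $K/\mu$, and $(Z^{-1}H-w)^{-1}=(H-wZ)^{-1}Z$. Lemma \ref{lem:sector} gives a polynomial $p$, independent of $H$ and $S$, with $\|p(Z^{-1}H)\|\le1/2$ and degree at most $C\kappa^{\pi/(2\pi-2\varphi)}$. For small $\alpha$,
\[
\frac\pi{2\pi-2\varphi}=\frac12+\frac{1+\eta}{1-4\eta}\,\alpha^2+O(\alpha^4)\le\frac12+(1+\eta')\alpha^2 .
\]
Each cycle of Algorithm \ref{alg} multiplies $\mathbf x^{(n)}-x^*\otimes\mathbf 1_{rm}$ by $p(Z^{-1}H)$ and costs $O(rm\deg p)$ gradients. After $T=\lceil\log_2(1/\eps)\rceil$ cycles, the mean of the copies has error at most $\eps\|x^{(0)}-x^*\|$.
\end{proof}

Theorems \ref{thm:tree} and \ref{thm:upper} together give the main result.

\begin{corollary}\label{cor}
For quadratic energies of polynomially bounded dimension and unrestricted index, the optimal exponent
\[
\nu(\alpha)=\sup_{C>0}\,\limsup_{\kappa\to\infty}\frac{\log\cN(\kappa,\alpha,\kappa^C,10^{-4})}{\log\kappa}
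\]
satisfies $\nu(\alpha)=\frac12+\alpha^2+o(\alpha^2)$ as $\alpha\to0$.
\end{corollary}

\begin{remark}\rm
Let $E$ be a $C^2$ energy whose Hessian $H$ at a critical point $x^*$ satisfies (i) and (ii) of Assumption \ref{asm}. Replace each product $Hv$ in Algorithm \ref{alg} by $\nabla E(x+v)-\nabla E(x)$, where $x$ is the current copy. One cycle is then a $C^1$ map that fixes $x^*\otimes\mathbf 1_{rm}$ and has derivative $p(Z^{-1}H)$ there. So the cost bound of Theorem \ref{thm:upper} also holds locally. We do not estimate the size of the neighborhood.
\end{remark}

\section{Comparison with reflected gradient schemes}
With the frame fixed at $\hat P$, the scheme (\ref{sd}) and its heavy ball, Nesterov and Anderson variants satisfy
\begin{equation}\label{span}
x^{(n+1)}\in x^{(0)}+\operatorname{span}\{J\nabla E(x^{(0)}),\dots,J\nabla E(x^{(n)})\},
\end{equation}
where the $x^{(n)}$ are the evaluation points. Their complexity is a polynomial approximation problem on a sector, of the kind studied in \cite{Azi,DTT}. We record the outcome for comparison; the technique is classical.

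\begin{proposition}\label{prop}
Let $0<\alpha<1/\sqrt2$, $\kappa>5$ and $\nu_r=\pi/(2\pi-4\theta)$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{asm}, some scheme (\ref{span}) halves the error within $C(\kappa/\cos2\theta)^{\nu_r}$ steps.
\item[(b)] For each $n\ge1$ there is an instance of dimension $O(n^2)$ on which every scheme (\ref{span}) has
$\|x^{(n)}-x^*\|\ge\big(1-(\frac4{\kappa-1})^{\nu_r}\big)^n\|x^{(0)}-x^*\|$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) We have $RJ(JH-z)=|H|-ze^{-2\Theta}$. Let $\vartheta=\arg z\in(2\theta,\pi]$, and multiply by $e^{\ii\min\{\pi-\vartheta,\pi/2\}}$. The Hermitian part of the result is at least $|z|\cos2\theta$ if $\vartheta\ge\pi/2$, and at least $|z|\sin(\vartheta-2\theta)$ otherwise. So Lemma \ref{lem:sector} applies to $JH$ with $\varphi=2\theta$ and $C_0=\pi/\cos2\theta$.

(b) The function $\Psi(u)=\mu-\frac{L-\mu}{4u}(1-u)^{1/\nu_r}$ maps the unit circle into $\{\mu\le|z|\le L,\ |\arg z|\le2\theta\}$. It vanishes at some $u_0\in(0,1)$ with $1-u_0\le(\frac4{\kappa-1})^{\nu_r}$. If $\deg p\le n$ and $p(0)=1$, then $u^np(\Psi(u))$ is analytic in the disk. Hence $u_0^{2n}\le\int|p(\Psi)|^2d\omega$, where $\omega$ is the Poisson measure at $u_0$. By Carath\'eodory's theorem, we may replace $\omega$ by a probability measure with $O(n^2)$ atoms without changing any of these integrals.

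For each atom take a block $\mathbb R^2\cong\mathbb C$ on which $J$ is conjugation and $JH$ is multiplication by the value $z$ of $\Psi$. This block of $H$ is symmetric with eigenvalues $\pm|z|$, and $\|R-J\|=2\sin(|\arg z|/2)\le2\alpha$. Give the initial error on the block a squared norm equal to the mass of the atom. Since (\ref{span}) implies $x^{(n)}-x^*=p(JH)(x^{(0)}-x^*)$ for a real $p$ as above, (b) follows.
\end{proof}

Since $\nu_r=\frac12+\alpha/\pi+O(\alpha^2)$, for small fixed $\alpha$ every scheme (\ref{span}) is slower in the worst case than Algorithm \ref{alg} by a power of $\kappa$. Theorem \ref{thm:star} and Proposition \ref{prop}(a) also give
\begin{equation}\label{both}
\frac1{2(1-\alpha^2)}\le\nu(\alpha)\le\frac\pi{2\pi-4\arcsin\alpha},\qquad 0<\alpha<1/\sqrt2 .
\end{equation}
For example, an error of $30$ degrees gives $2/3\le\nu\le3/4$. Both bounds tend to $1$ at $45$ degrees.

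\section{Concluding remarks}
The analysis in \cite{LZCZ} identifies curvature and eigenvector accuracy as the two factors behind the convergence rate. Our results show that, for unrestricted index, the accuracy of the given subspace changes the power of the condition number that any method must pay. The loss is $\alpha^2+o(\alpha^2)$ in the exponent for the best method, and it is of first order in $\alpha$ for reflected gradient schemes.

Several questions remain. We have not determined $\nu(\alpha)$ for fixed $\alpha$ within the range (\ref{both}). The constants in Theorem \ref{thm:upper} are not explicit, and Algorithm \ref{alg} has not been tested numerically; its role here is to show that Theorem \ref{thm:tree} is sharp. We do not know whether randomization or the factor $\log d$ is necessary. Finally, the index of our examples grows with $\kappa$, and the joint dependence on $\kappa$, $\alpha$ and a prescribed index is not treated here.

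\end{document}
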